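# TWO-STAGE NATURAL ACTOR-CRITIC WITH GREEDY EXPLORATION AND LOW-BIAS AVERAGING CRITICS HAS SAMPLE COMPLEXITY $\tilde\Theta(\epsilon^{-3})$ IN ZERO-SUM MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the sample complexity of two-stage natural actor-critic with $\zeta$-greedy exploration in tabular zero-sum Markov games, under steady-state sampling. Our lower bound covers softmax actors with uniform initialization and constant step size. The critics may be any weighted averages of temporal difference targets that have bias at most $\epsilon$ and meet a mild variance condition. For every fixed discount factor and every tuning, reaching one-sided error $\epsilon$ takes $\tilde\Omega(n/(\underline\rho\epsilon^3))$ samples on some four-state game with $n$ actions and stationary probabilities at least $\underline\rho$. A retuning of the method attains this rate when the number of states and the discount factor are fixed, improving its known $\epsilon^{-4}$ guarantee. For a single agent, the same exploration rule and class of critics need only $\tilde{\mathcal O}(n/(\underline\rho\epsilon^2))$ samples. The lower bound concerns this family of algorithms, not all algorithms.

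## 1 INTRODUCTION

Natural actor-critic (NAC) methods alternate softmax policy updates with policy evaluation. The paper *Sample-efficient actor-critic algorithms with an etiquette for zero-sum Markov games*, cited below as SE, extends them to two competing agents. The agents agree on a two-stage schedule and never observe each other's actions.

SE proves an $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity, assuming that every iterate gives every action a probability bounded away from zero. To remove this assumption, it mixes each policy with the uniform distribution at rate $\zeta$. The guarantee then becomes $\tilde{\mathcal O}(\epsilon^{-4})$. In both regimes, its exponent for games equals the one it reports for a single agent.

This suggests that better tuning could recover $\epsilon^{-2}$ with greedy exploration, in games as well as in Markov decision processes (MDPs). We show that it can in MDPs and cannot in games.

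**Contributions.** Fix the number of states and the discount factor, and assume that the sampled stationary distributions are bounded below by $\underline\rho$.

- We prove a lower bound of $\tilde\Omega(n/(\underline\rho\epsilon^3))$ on four-state games. It allows any constant actor step size, exploration rate and loop lengths, and any averaging critic that is $\epsilon$-accurate (Definition 2.2). Actors start from uniform policies. Dropping the reflection, averaging only the late iterates, or computing exact best responses does not help.
- We prove a matching upper bound for the algorithm of SE by changing only its parameters.
- We show that one agent needs only $\tilde{\mathcal O}(n/(\underline\rho\epsilon^2))$ samples with the same exploration rule and class of critics.

| | Setting | Complexity |
|---|---|---|
| SE, Theorem 3.3 | game | $\tilde{\mathcal O}(n^6\underline\rho^{-2}\epsilon^{-4})$ |
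| Theorem 3.2 | game | $\tilde{\mathcal O}(n\underline\rho^{-1}\epsilon^{-3})$ |
| Theorem 3.1 | game, $\epsilon$-accurate averaging critics | $\tilde\Omega(n\underline\rho^{-1}\epsilon^{-3})$ |
| SE, Corollary G.16 | MDP | $\tilde{\mathcal O}(n^4\underline\rho^{-2}\epsilon^{-4})$ |
| Theorem 3.3 | MDP | $\tilde{\mathcal O}(n\underline\rho^{-1}\epsilon^{-2})$ |

Table 1: NAC with $\zeta$-greedy exploration under Assumption 1, for fixed $|S|$ and $\gamma$.

### 1.1 RELATED WORKS

**Upper bounds.** With a generative model, $\epsilon^{-2}$ is achievable in games by other methods (Zhang et al., 2020; Li et al., 2022). For one agent, actor-critic methods reach $\epsilon^{-2}$ without a lower bound on the policies (Li & Lan, 2023; Hamza & Chen, 2026). We therefore do not claim the exponent in Theorem 3.3 as new. That theorem provides a comparison under the same exploration rule and class of critics.

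**Lower bounds for learning in games.** The closest construction is due to Cai et al. (2024). They show that optimistic multiplicative weights has a slow last iterate in a $2\times2$ game, because it is slow to forget. Our payoff matrix adapts theirs. Their feedback is exact, and in that setting the averaged iterate still converges at rate $1/T$.

Fiegel et al. (2025) prove an $L^p$ lower bound of $T^{-1/(2+p)}$, for $p\le2$, when the policies actually played must converge. For $p=1$ this is our exponent, but their bound does not apply to averaged outputs. We know of no earlier lower bound above $\epsilon^{-2}$ for the averaged output of NAC in zero-sum games.

**Unbiased estimates in bandits.** The tradeoff between an exploration cost $\zeta$ and fluctuations of order $(\zeta\cdot\text{samples})^{-1/2}$ is familiar from Exp3. It motivates the deliberately biased estimates of Auer et al. (2002) and Neu (2015). Braverman et al. (2018) exploit learners that act on cumulative scores, using an adversary who controls the payoffs. Here the game is fixed and the opponent follows the agreed algorithm, so self-play must produce the unfavorable payoff sequence on its own.

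## 2 PRELIMINARIES

**Notation.** The sets $S,A,B$ of states and actions are finite, and $n=\max\{|A|,|B|\}\ge2$. Rewards are deterministic with $|r(s,a,b)|\le1$. The transition kernel is $P$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The minimizer has policy $x$ and the maximizer has policy $y$. We write $V^{x,y}$ and $Q^{x,y}$ for their value functions and $V^\star$ for the value of the game.

**Nash equilibrium.** As in SE, the error is one-sided and the initial state is uniform:
$$\mathrm{Gap}(x)=\frac1{|S|}\sum_s\Big[\max_yV^{x,y}(s)-V^\star(s)\Big].$$

**Interaction procedure.** A sample from $(x,y)$ consists of a state $s$ drawn from the stationary distribution $\rho^{x,y}$, actions $a\sim x(\cdot|s)$ and $b\sim y(\cdot|s)$, the reward, and the next state $s'$. Samples are independent. Each agent sees everything except the other's action. The $\zeta$-greedy version of $x$ is $\hat x=(1-\zeta)x+\zeta/|A|$, and $\hat y$ is defined likewise.

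**Assumption 1.** *Every policy pair that is sampled satisfies $\rho^{x,y}(s)\ge\underline\rho$ for all $s$.*

**Reflected NAC.** Algorithm 1 of SE starts from some pair $(x^0,y^0)$ and runs two stages for $k=1,\dots,K$.

*Stage 1.* Start from uniform $x_0,y_0$. At iteration $t=1,\dots,T$, each agent computes a fresh estimate $\hat V$ of the value of $(\hat x^{k-1},\hat y^{k-1})$ by TD(0), using $N$ samples. From $N$ further samples of $(\hat x_{t-1},\hat y_{t-1})$, it estimates the mean target $r+\gamma\hat V(s')$ of each of its own state-action pairs. Call these estimates $\hat\theta^x_t$ and $\hat\theta^y_t$. At every state,
$$x_t\propto\exp\Big(-\eta\Big[\sum_{j\le t}\hat\theta^x_j+\kappa\hat\theta^x_t\Big]\Big),\qquad y_t\propto\exp\Big(\eta\Big[\sum_{j\le t}\hat\theta^y_j+\kappa\hat\theta^y_t\Big]\Big).$$
The output is $x^k=\sum_{t=1}^T\omega_tx_t$. SE uses the reflected update $\kappa=1$ and the weights $\omega_t=1/T$. Taking $\kappa=0$ gives plain NAC.

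*Stage 2.* Freeze $x^k$ and start from uniform $\bar y_0$. For $t=1,\dots,T$, compute $\hat\nu_t$ by TD(0) from $N$ samples of the $\zeta$-greedy versions of $(x^k,\bar y_{t-1})$. The target for $\nu(s,b)$ is $r+\gamma\nu(s',b')$ with $b'\sim\bar y_{t-1}(\cdot|s')$. Set $\bar y_t\propto\bar y_{t-1}e^{\eta\hat\nu_t}$. The output $y^k$ is a uniformly random iterate.

The algorithm uses $\Theta(KTN)$ samples. The lower bound allows the following Stage 1 critics.

**Definition 2.1** (Averaging critic). For each $I\subseteq\{1,\dots,N\}$, fix a probability vector $w^I$ on $I\cup\{0\}$. If an agent's state-action pair occurs in the batch exactly at the times in $I$, its estimate is
$$w^I_0\,\theta_{\rm in}+\sum_{i\in I}w^I_i\big(r_i+\gamma\hat V(s_i')\big).$$
The initial value $\theta_{\rm in}\in[-H,H]$ may depend on the pair and on earlier iterations. Put $p=\underline\rho\zeta/n$. Let $\sigma^2=\mathbb E\|w^I\|_2^2$ when each index belongs to $I$ independently with probability $p$.

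**Definition 2.2** (Accuracy). The critics are *$\epsilon$-accurate* on a game if both conditions below hold, conditionally on earlier iterations.

1. For every $\zeta$-greedy pair, state and agent, the largest weight $w_0^I$ among that agent's actions has expectation at most $\epsilon$.
2. Each $\hat V$ is independent of the batches used for $\hat\theta^x_t,\hat\theta^y_t$ and satisfies $\|\hat V\|_\infty\le H$. For the value function $V$ of some policy pair, $\|\mathbb E\hat V-V\|_\infty\le\epsilon$ and $\mathbb E\|\hat V-V\|_\infty^2\le4H^2\sigma^2$.

**Why these conditions.** Sample means are averaging critics. So is TD(0) with any fixed step sizes $\beta_i\in[0,1]$, with or without a warm start. In that case $w_0^I=\prod_{i\in I}(1-\beta_i)$.

The bias conditions describe the regime in which SE works, since critic bias enters its error bound additively. Its steps $\beta_i=2/(p(i+n_0))$ give $\mathbb Ew_0^I\le(n_0/(N+n_0))^2$. This is $\mathcal O(\epsilon^2)$ for its choices $n_0=\mathcal O(\epsilon^{-2})$ and $N=\Omega(\epsilon^{-3})$.

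The variance condition asks that $\hat V$ be no noisier than the estimate of a least explored action. SE's Lemma 3.8 gives $\hat V$ bias and mean squared error $\mathcal O(1/N)$, whereas $\sigma^2\ge1/(Np+1)$. Its critics are therefore $\epsilon$-accurate for small $\epsilon$.

## 3 A HARD GAME FOR REFLECTED NAC

**Our approach.** We make one action of the maximizer look bad early in Stage 1, so that afterwards it is sampled only through exploration. The minimizer then moves to a policy that this action exploits. With constant probability, noise hides the opportunity until the stage ends.

**The game $G_{g,\Delta}$.** Let $n\ge2$, $\underline\rho\le1/5$, $g\in(0,1/4]$ and $\Delta\in[0,1/2]$. The states are $\circ,0,+,-$.

At $0,+,-$, actions have no effect and the rewards are $0,+1,-1$. From each of these states, the next state is $\circ$ with probability $\underline\rho/(1-\underline\rho)$ and is otherwise uniform on $\{0,+,-\}$.

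At $\circ$, the minimizer has two rows and the maximizer has $n$ columns. The reward matrix $R$ is:

| | $\lceil n/2\rceil$ safe columns | one threat $\star$ | $\lfloor n/2\rfloor-1$ decoys |
|---|---|---|---|
| row 1 | $0$ | $\Delta$ | $-1/2$ |
| row 2 | $g$ | $-1$ | $-1$ |

After $(1,\star)$, the next state is $+$ or $-$ with equal probability. After any other action pair it is $0$. We call the threat and the decoys *risky*.

Every policy pair has $\rho(\circ)=\underline\rho$ and gives each other state mass at least $(1-2\underline\rho)/3\ge\underline\rho$. Thus Assumption 1 holds for all pairs. Every pair also has $V(\pm)=V(0)\pm1$.

From a uniform start, the rewards at $+$ and $-$ cancel in expectation. The expected discounted number of visits to $\circ$ does not depend on the policies and is at least $1/4$. Playing row 2 with probability $\Delta$ shows that $R$ has value at most $g\Delta$. Hence, with $q=x(2|\circ)$,
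$$\mathrm{Gap}(x)\ge\tfrac14\big(\max\{gq,\ \Delta-2q\}-g\Delta\big).\tag{1}$$

### 3.1 MAIN RESULT

**Theorem 3.1** (Lower bound). *For each $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $n\ge2$, $\underline\rho\in(0,1/5]$ and $\epsilon\in(0,c]$. Choose any $K,T,N\ge1$, $\eta>0$, $\zeta\in(0,1]$, $\kappa\in[0,1]$, any averaging critic, and any output weights $0\le\omega_1\le\dots\le\omega_T$ summing to one. Suppose that on every $G_{g,\Delta}$ the critics are $\epsilon$-accurate and $\mathbb E\,\mathrm{Gap}(x^K)\le\epsilon$. Then*
$$NT\log^2(2N)\ \ge\ \frac{c\,n}{\underline\rho\,\epsilon^3}.$$

The proof uses only the last Stage 1, so it holds whatever Stage 2 does. The output weights include uniform averages, tail averages and the last iterate.

**Theorem 3.2** (Matching upper bound). *Let Assumption 1 hold and $\epsilon\in(0,1)$. Reflected NAC with $\kappa=1$, $\omega_t=1/T$ and the parameters of Appendix C has $\epsilon$-accurate averaging critics. It achieves $\mathbb E\,\mathrm{Gap}(x^K)\le\epsilon$ with*
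$$\tilde{\mathcal O}\big(|S|^3\,n\,H^{15}\,\underline\rho^{-1}\epsilon^{-3}\big)$$
*samples.*

The corresponding bound in SE is $\tilde{\mathcal O}(|S|^4n^6H^{15}\underline\rho^{-2}\epsilon^{-4})$.

**Theorem 3.3** (One agent). *Let $|A|=1$, let Assumption 1 hold, and fix $|S|$ and $\gamma$. The NAC method of Appendix D uses $\zeta$-greedy exploration and $\epsilon$-accurate averaging critics. It returns a policy with expected suboptimality at most $\epsilon$ from $\tilde{\mathcal O}(n\underline\rho^{-1}\epsilon^{-2})$ samples.*

**Remark 3.4** (Scope). The bounds match in $n$, $\underline\rho$ and $\epsilon$ up to logarithms. We do not claim optimal powers of $|S|$ or $H$. Theorem 3.1 does not cover optimistic bonuses, time-varying $\eta$ or $\zeta$, or the single-loop variant in SE, whose critic does not forget its initial value within one iteration.

### 3.2 LOWER BOUND ANALYSIS

**Proof sketch.** We first reduce Stage 1 to scalar processes. One game then forces $\zeta=\mathcal O(\epsilon)$, and a second forces $\sigma/\sqrt T=\tilde{\mathcal O}(\epsilon)$. Since $\sigma^2\gtrsim n/(\underline\rho\zeta N)$, the theorem follows. The lemmas are proved in Appendix B.

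Throughout, we condition on everything before the last Stage 1 and write $\mathbb E_{t-1}$ for expectation given the past of iteration $t$. The critics are $\epsilon$-accurate with $\epsilon\le1/2$. Constants depend only on $\gamma$. Put $L=32H$ and $\lambda=1+1/\eta$. At the state $\circ$, define
$$q_t=x_t(2),\qquad\phi_t=y_t(\text{risky}),\qquad h_t=\hat x_{t-1}(2),\qquad\pi_t=\hat y_{t-1}(\text{risky}).$$
Then $h_1=1/2$, $\pi_1\ge1/3$, $h_t\ge\min\{q_{t-1},1/2\}$ and $\zeta/3\le\pi_t\le\zeta+\phi_{t-1}$.

**Lemma 3.5** (Scalar description). *There are adapted variables $e_t,z_t$ and $d_t\ge0$, with $|e_t|+d_t\le L$ and $|z_t|\le L/4$, such that*
$$\mathbb E_{t-1}e_t\ge\frac{\pi_t}2,\quad\mathbb E_{t-1}|e_t|\le L\pi_t,\quad\mathbb E_{t-1}d_t\le L\epsilon,\quad\mathbb E_{t-1}z_t=\Delta(1-h_t)-h_t.\tag{2}$$
*Let $M_t,Z_t,D_t,W_t$ be the sums over $j\le t$ of $e_j$, $z_j$, $d_j$ and $|e_j|+d_j$. Then $q_t=(1+e^{-\eta U_t})^{-1}$, where*
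$$M_t+\kappa e_t-2gt-2D_t\le U_t\le2W_t-gt.\tag{3}$$
*Moreover,*
$$\phi_t\le e^{\eta(Z_t+L+2D_t)}+e^{\eta(2D_t-t/2)}.\tag{4}$$

Here $e_t$ is the push toward row 2 caused by risky columns, $z_t$ is the estimated payoff of the threat, and $d_t$ accounts for critic bias.

**Lemma 3.6** (Noise of a rarely played threat). *We have $1/(3Np)\le\sigma^2\le1$. If $\phi_{t-1}\le1/(2N^2)$, then $\pi_t\le2\zeta$ and*
$$\gamma^2(1-h_t)\sigma^2/8\le\mathrm{Var}_{t-1}(z_t)\le L^2\sigma^2.$$

> **Insight 1.** *The minimizer cannot tell which samples came from the opponent's exploration. Those samples favor row 2, even in games where row 2 is worse by order $\zeta$.*

**Lemma 3.7** (Exploration must be small). *Under the hypotheses of Theorem 3.1, $\zeta+\lambda/T\le C_0\epsilon$ for a constant $C_0$.*

The next lemma uses $g$ as a timer. Row 2 stays in use for about $\lambda/g$ iterations, and during this time the score of the threat falls linearly.

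**Lemma 3.8** (The threat falls behind). *There are positive constants $c_1,c_3,c_4,C_1$, with $c_3\le1/2$, for which the following holds. Let $\tau\le T$ be a positive integer and $g=\lambda/(400\tau)$. If $g,\Delta\le c_4$ and $\zeta+\epsilon\le c_4g$, then with probability at least $c_1/2$,*
$$W_\tau\le C_1\lambda,\qquad Z_\tau\le-c_3\tau.$$

> **Insight 2.** *We choose $\tau\asymp\sigma\sqrt T$ and $\Delta\asymp\tau/T$. The initial deficit of the threat, its later total advantage, and its accumulated noise then have the same order. This lets us follow one excursion of the dynamics, for any $\eta$, without tracking repeated cycles.*

**Lemma 3.9** (Noise must be small). *Under the hypotheses of Theorem 3.1, $\sigma/\sqrt T\le C_*\epsilon\log(2N)$ for a constant $C_*$.*

*Proof of Theorem 3.1.* By Lemmas 3.6, 3.7 and 3.9,
$$\frac{n}{3C_0\underline\rho\epsilon N}\le\frac1{3Np}\le\sigma^2\le C_*^2\epsilon^2T\log^2(2N).\qquad\square$$

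> **Insight 3.** *In an MDP the comparator is fixed before the run, so noise on a rarely played comparator action vanishes in expectation. In a game the best response depends on the realized output. SE bounds the resulting term with ghost iterates (its Insight 2). Lemma 3.9 shows that this term reflects a real loss.*

## A BASIC RESULTS

**Maximal inequality.** Let $X_t$ be adapted with $|X_t|\le L$. Let $0<\vartheta\le1/L$ and $m>0$. With probability at least $1-e^{-\vartheta m}$,
$$\sum_{j\le t}X_j\le m+\sum_{j\le t}\big(\mathbb E_{j-1}X_j+\vartheta\,\mathbb E_{j-1}X_j^2\big)\quad\text{for all }t.\tag{5}$$
Indeed, $e^u\le1+u+u^2$ for $|u|\le1$. Hence $\exp\big(\vartheta\sum_{j\le t}(X_j-\mathbb E_{j-1}X_j-\vartheta\mathbb E_{j-1}X_j^2)\big)$ is a supermartingale, and Ville's inequality applies. If $X_j\ge0$ and $\vartheta=1/L$, each summand on the right is at most $2\mathbb E_{j-1}X_j$.

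**A summation bound.** For $u\ge0$ and $v>0$, comparison with an integral gives
$$\sum_{t\ge1}\min\{1,e^{\eta(u\lambda-vt)}\}\le(u+1)\lambda/v.\tag{6}$$

**Performance difference** (Kakade & Langford, 2002). In an MDP,
$$V^{y'}(s_0)-V^y(s_0)=H\,\mathbb E_{s\sim d}\langle Q^y(s,\cdot),y'(\cdot|s)-y(\cdot|s)\rangle,\tag{7}$$
where $d$ is the normalized discounted occupancy of $y'$ from $s_0$. In particular, $d(s_0)\ge1/H$.

**Exponential weights** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Over $T$ rounds, with at most $n$ actions and losses in $[-H,H]$, the regret is at most $(\log n)/\eta+\eta TH^2/2$.

## B PROOFS FOR THE LOWER BOUND

### B.1 PROOF OF LEMMA 3.5

Subtract $\gamma\hat V(0)$ from all of an agent's estimates at $\circ$. This does not change its policy. Each target becomes $R(a,b)$, except that the target at $(1,\star)$ becomes $\Delta+\mu'+\alpha\chi$. Here $\chi$ is the fair sign of the next state, and
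$$\mu'=\gamma\Big(\frac{\hat V(+)+\hat V(-)}2-\hat V(0)\Big),\qquad\alpha=\gamma\,\frac{\hat V(+)-\hat V(-)}2.$$
Put $\mu=\mu'-\mathbb E_{t-1}\mu'$. Since $V(\pm)=V(0)\pm1$, accuracy gives
$$|\mathbb E_{t-1}\mu'|\le2\epsilon,\qquad\mathbb E_{t-1}\mu^2\le16H^2\sigma^2,\qquad\mathbb E_{t-1}\alpha\ge\gamma/2.\tag{8}$$

Define *ideal targets* by replacing $\mu'$ with $\mu$. They have absolute value at most $5H$. Define an *ideal estimate* by using ideal targets and giving the weight $w_0^I$ to one extra independent copy of that action's ideal target. These copies serve only the analysis, and we add them to the filtration.

Given the visit set and $\hat V$, an ideal estimate is a convex combination of independent, identically distributed targets. It differs from the centered actual estimate by at most $7Hw_0^I+2\epsilon$.

Let $d_t=14H\max w_0^I+4\epsilon$, with the maximum over both agents' actions at $\circ$. Then $d_t$ bounds the error in any difference of two estimates of one agent. Also $d_t\le16H$ and $\mathbb E_{t-1}d_t\le L\epsilon$.

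Write the ideal estimate of row 1 minus that of row 2 as $e_t-g$. A target of row 1 is zero unless the column is risky. Likewise, $g$ minus a target of row 2 is zero unless the column is risky, in which case it is $1+g$. Given a row's visit set, each of its columns is risky with probability $\pi_t$. Therefore $|e_t|\le7H$ and $\mathbb E_{t-1}|e_t|\le L\pi_t$, and
$$\mathbb E_{t-1}e_t=\Delta\,\hat y_{t-1}(\star)-\tfrac12\hat y_{t-1}(\text{decoys})+(1+g)\pi_t\ge\pi_t/2.$$

Let $z_t$ be the ideal estimate of the threat. Then $|z_t|\le5H$, and its mean is as in (2).

Summing the row differences and adding the reflection term gives (3). For (4), ideal estimates are nonnegative on safe columns and at most $-1/2$ on decoys. Compare the softmax weight of the threat with that of one safe column. Then compare each decoy with a different safe column. $\square$

### B.2 PROOF OF LEMMA 3.6

Apply accuracy to a policy with $y(\star|\circ)=0$, under whose greedy version $(\circ,\star)$ has probability $p$. Since $w_0^\emptyset=1$, we get $Np\ge\Pr(I\ne\emptyset)\ge1/2$. The Cauchy-Schwarz and Jensen inequalities give
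$$1\ge\sigma^2\ge\mathbb E\frac1{|I|+1}\ge\frac1{Np+1}\ge\frac1{3Np}.$$

Suppose $\phi_{t-1}\le1/(2N^2)$, which is at most $p/N$. Then $\pi_t\le2\zeta$, and $(\circ,\star)$ has probability $p'\in[p,p(1+1/N)]$. Since $p\le1/10$, the likelihood ratio of every visit set satisfies
$$\frac12\le\Big(\frac{p'}p\Big)^{|I|}\Big(\frac{1-p'}{1-p}\Big)^{N-|I|}\le3.$$
Thus $\mathbb E_{t-1}\|w^I\|_2^2\in[\sigma^2/2,3\sigma^2]$.

Given $\hat V$, an ideal target of the threat has mean $(1-h_t)(\Delta+\mu)-h_t$. Its variance $v$ lies in $[(1-h_t)\alpha^2,25H^2]$. As $I$ is independent of $\hat V$,
$$\mathrm{Var}_{t-1}(z_t)=\mathbb E_{t-1}\|w^I\|_2^2\cdot\mathbb E_{t-1}v+(1-h_t)^2\,\mathbb E_{t-1}\mu^2.$$
Both bounds now follow from (8). $\square$

### B.3 THE PUSH TOWARD ROW 2

This subsection applies to every game in the family. Define
$$\mathcal E=\{M_t\ge(1+\zeta t)/48\text{ for all }1\le t\le T\},\qquad J_t=\mathbf 1\{e_t\ge-1/400\}.$$

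Since $\mathbb Ee_1\ge1/6$ and $e_1\le L$, we have $\Pr(e_1\ge1/12)\ge1/(12L)$. Condition on the first iteration. Apply (5) to $-e_t$ for $t\ge2$, with $\vartheta=1/(4L^2)$ and $m=1/24$. By (2), each summand on the right is at most $-\pi_t/4\le-\zeta/12$. When both events occur,
$$M_t\ge\frac1{24}+\frac{\zeta(t-1)}{12}\ge\frac{1+\zeta t}{48}\quad\text{for all }t.$$
Hence
$$\Pr(\mathcal E)\ge c_1:=\frac{1-e^{-1/(96L^2)}}{12L}.$$
Also, $\mathbb E_{t-1}e_t\ge0$ and $e_t\le L$ imply $\mathbb E_{t-1}J_t\ge c_2:=1/(400L+1)$.

Let $\mathcal K_t=\{M_t+\kappa e_t\ge(1+\zeta t)/100\}$. The event $\mathcal K_1$ contains $\mathcal E$. For $t\ge2$, $\mathcal K_t$ occurs whenever $M_{t-1}\ge(1+\zeta(t-1))/48$ and $J_t=1$. Consequently,
$$\mathcal K_t\supseteq\mathcal E\cap\{J_t=1\},\qquad\Pr(\mathcal K_t)\ge c_1c_2.\tag{9}$$
Finally, (3) gives the implication
$$\mathcal K_t\ \text{ and }\ 2gt+2D_t\le\frac{\lambda+\zeta t}{100}\quad\Longrightarrow\quad U_t\ge-\frac1{100\eta}\quad\Longrightarrow\quad q_t\ge\frac14.\tag{10}$$

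### B.4 PROOF OF LEMMA 3.7

Take $\Delta=0$ and $g=\min\{1,\zeta+\lambda/T\}/400$. For $t\le T$, the hypothesis of (10) holds on $\mathcal K_t\cap\{D_t\le gt\}$. Markov's inequality gives $\Pr(D_t>gt)\le L\epsilon/g$. Therefore $\mathbb Eq_t\ge(c_1c_2-L\epsilon/g)/4$ for every $t$. By (1),
$$\epsilon\ge\mathbb E\,\mathrm{Gap}(x^K)\ge(c_1c_2g-L\epsilon)/16.$$
Thus $g\le(16+L)\epsilon/(c_1c_2)$. For small $\epsilon$, the minimum defining $g$ equals $\zeta+\lambda/T$, and the claim follows. $\square$

### B.5 PROOF OF LEMMA 3.8

Consider the following three events:

- $D_\tau\le g\tau$;
- $\sum_{j\le t}(z_j-\mathbb E_{j-1}z_j-J_j/4)\le m-c_2t/8$ for all $t$;
- $\sum_{j\le t}|e_j|\le m+2L\sum_{j\le t}\pi_j$ for all $t$.

The first fails with probability at most $L\epsilon/g$, which is at most $c_1/6$ for small $c_4$. For the other two, use (5) with $\vartheta=c_2/(8L^2)$ and $\vartheta=1/L$, respectively. A large constant $m$ makes each failure probability at most $c_1/6$. With probability at least $c_1/2$, all three events and $\mathcal E$ occur. We work on this intersection.

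For $t\le\tau$ we have $2gt+2D_t\le4g\tau=\lambda/100$. By (9) and (10), $q_t\ge J_t/4$, and so $h_{t+1}\ge J_t/4$. Since $h_1=1/2$, it follows that $\sum_{j\le t}h_j\ge\sum_{j\le t}J_j/4$.

Take $c_4\le c_2/16$. The second event and (2) give
$$Z_t\le m-c_2t/16\qquad(t\le\tau).$$
As $\tau\ge1/(400c_4)$, a small enough $c_4$ gives $Z_\tau\le-c_3\tau$ with $c_3=c_2/32$.

By (4), $\phi_t\le2\min\{1,e^{\eta((m+L+1)\lambda-c_2t/16)}\}$ for $t\le\tau$. Using (6) and $\zeta\tau\le g\tau\le\lambda$, we obtain $\sum_{j\le\tau}\pi_j=\mathcal O(\lambda)$. The first and third events then give $W_\tau\le C_1\lambda$. $\square$

### B.6 PROOF OF LEMMA 3.9

**Choice of the game.** Put $u=\sigma/\sqrt T$ and suppose that $u>C_*\epsilon\log(2N)$. Define
$$C_2=14L/c_3,\qquad C_3=800(2C_1+4L+1),$$
$$\tau=\lceil C_2uT\rceil,\qquad g=\frac\lambda{400\tau},\qquad\Delta=\frac{4C_3\tau}T,\qquad\psi=\frac{8\Delta}{\gamma^2\sigma^2}.$$
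We will take $C_*$ large and then $\epsilon$ small.

Lemma 3.7 gives $\tau\ge(C_2C_*/C_0)\lambda\log(2N)$. In particular, $\tau\le2C_2uT$ for large $C_*$. Since $u^2T=\sigma^2\le1$, we have
$$g\ge\frac u{800C_2},\qquad\frac\tau T\ge C_2u,\qquad\frac\Delta{\sigma^2}\le\frac{16C_2^2C_3}\tau.$$
Together with $\zeta\le C_0\epsilon$, these bounds show that
$$g,\quad\psi,\quad\frac{\lambda\log(2N)}\tau,\quad\frac{\zeta+\epsilon}g,\quad\frac{\epsilon T}\tau\quad\text{are all }\mathcal O(1/C_*).\tag{11}$$
Moreover, $\Delta\le8C_2C_3u\le8C_2C_3\sqrt{C_0\epsilon}$. So the game is well defined, $\tau\le T$, and Lemma 3.8 applies. Let $\mathcal A$ be the event in that lemma. It is determined by the first $\tau$ iterations.

**A change of measure.** Put $\iota_t=\mathbf 1\{\phi_{t-1}\le1/(2N^2)\}$ and
$$\Lambda=\prod_{t=\tau+1}^T\big(1-\psi\,\iota_t(z_t-\mathbb E_{t-1}z_t)\big).$$
By (11), each factor lies in $[1/2,3/2]$. Each has conditional mean one. Thus $\Lambda$ is the density of a probability measure $\widetilde\Pr$ that agrees with $\Pr$ on the first $\tau$ iterations.

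For $t>\tau$ we have $\tilde{\mathbb E}_{t-1}d_t\le2L\epsilon$. If also $\iota_t=1$, then (2) and Lemma 3.6 give
$$\tilde{\mathbb E}_{t-1}z_t=\Delta(1-h_t)-h_t-\psi\,\mathrm{Var}_{t-1}(z_t)\le0,$$
$$\widetilde{\mathrm{Var}}_{t-1}(z_t)\le2L^2\sigma^2,\qquad\tilde{\mathbb E}_{t-1}(|e_t|+d_t)\le2L(2\zeta+\epsilon).$$

Under $\widetilde\Pr$, conditionally on the first $\tau$ iterations, each of the next three events fails with probability at most $1/6$.

(a) $\sum_{j=\tau+1}^t\iota_jz_j\le c_3\tau/4$ for all $t\le T$. The conditional means are nonpositive, so Kolmogorov's inequality for martingales bounds the failure probability by $32L^2\sigma^2T/(c_3\tau)^2\le32/196$.

(b) $D_T-D_\tau\le c_3\tau/8$. This follows from Markov's inequality and (11).

(c) $\sum_{j=\tau+1}^t\iota_j(|e_j|+d_j)\le2L+gt/4$ for all $t\le T$. This follows from (11) and from (5) with $\vartheta=1/L$ and $m=2L$.

Let $\mathcal B$ be the intersection of $\mathcal A$ with these events. Then $\widetilde\Pr(\mathcal B)\ge c_1/4$.

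**The threat stays hidden on $\mathcal B$.** Fix $t\in[\tau,T]$ and suppose that $\iota_j=1$ for $\tau<j\le t$. Then
$$Z_t\le-3c_3\tau/4,\qquad2D_t\le2C_1\lambda+c_3\tau/4.$$
By (11) and $c_3\le1/2$, both exponents in (4) are at most $-\eta c_3\tau/4$. Since $\eta\ge1/\lambda$, another use of (11) gives
$$\phi_t\le2e^{-c_3\tau/(4\lambda)}\le1/(2N^2).$$
By induction, $\iota_t=1$ for all $t>\tau$.

**The output is exploitable on $\mathcal B$.** From $\mathcal A$ and (c), $W_t\le C_1\lambda+2L+gt/4$ for every $t\le T$. By (3),
$$q_t\le f(t):=\min\{1,e^{\eta((2C_1+4L)\lambda-gt/2)}\}.$$
The sequence $f(t)$ is nonincreasing and $\omega_t$ is nondecreasing. Chebyshev's sum inequality and (6) yield
$$x^K(2|\circ)\le\frac1T\sum_{t=1}^Tf(t)\le\frac{C_3\tau}T=\frac\Delta4.$$
By (1), $\mathrm{Gap}(x^K)\ge\Delta/16$ on $\mathcal B$.

**Returning to the true measure.** Lemma 3.6 and $\Delta\le8C_2C_3u$ give
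$$\mathbb E\Lambda^2\le(1+\psi^2L^2\sigma^2)^T\le\exp\big(64L^2(8C_2C_3)^2/\gamma^4\big)=:C_4.$$
By Cauchy-Schwarz, $\Pr(\mathcal B)\ge\widetilde\Pr(\mathcal B)^2/C_4\ge c_1^2/(16C_4)$. Since $\Delta\ge u$,
$$\mathbb E\,\mathrm{Gap}(x^K)\ge\frac{c_1^2u}{256C_4}>\frac{c_1^2C_*\log2}{256C_4}\,\epsilon.$$
The constant $C_4$ does not depend on $C_*$. For large $C_*$ the right side exceeds $\epsilon$, a contradiction. $\square$

## C PROOF OF THEOREM 3.2

Initialize every critic at zero and set all TD step sizes to one. For a small absolute constant $c'$ and a large absolute constant $C'$, take
$$\zeta=\frac{c'\epsilon}{|S|H^5},\qquad N=\Big\lceil\frac{nH}{\underline\rho\zeta}\log\frac n\zeta\Big\rceil,\qquad T=\Big\lceil\frac{C'|S|^2H^8\log(|S|n)}{\epsilon^2}\Big\rceil,$$
$$\eta=\frac1H\sqrt{\frac{\log n}T},\qquad K=1+\Big\lceil H\log\frac{6H}\epsilon\Big\rceil.$$
The product $KTN$ has the stated order. Write $V_k=V^{x^k,y^k}$ and $\bar V_k=\max_yV^{x^k,y}$.

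**Critics.** A visited coordinate is overwritten by its target, so all estimates stay in $[-H,H]$. Let $p_j\ge p$ be the probability of visiting coordinate $j$. The mean iterate obeys
$$m_{i+1}=m_i+\mathrm{diag}(p_j)(Fm_i-m_i),$$
where the expected-target map $F$ is an affine $\gamma$-contraction in the sup norm. For the $\theta$ critics we condition on $\hat V$, and $F$ is constant. Each step contracts the distance to the fixed point by $1-p/H$. After $N$ steps this distance is at most $H\zeta/n$.

Greedy mixing moves each action distribution by at most $2\zeta$ in $\ell_1$. By (7) applied to joint actions, it moves value functions by at most $4H^2\zeta$. Put $Q=r+\gamma PV_{k-1}$. It follows that the conditional means of $\hat\theta_t^x$, $\hat\theta_t^y$ and $\hat\nu_t$ are within $8H^2\zeta$, in the sup norm, of
$$Qy_{t-1},\qquad Q^\top x_{t-1},\qquad\mathbb E_{a\sim x^k}Q^{x^k,\bar y_{t-1}}(\cdot,a,\cdot),$$
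respectively. Also $\sigma^2=1$ and $\mathbb E\max w_0^I\le ne^{-Np}\le\zeta$, so the critics are $\epsilon$-accurate.

**Stage 1.** Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. The reflected iterate is therefore within $\eta H$ in $\ell_1$ of the plain exponential weights iterate built from the same estimates. At every state, each agent has regret at most $3H\sqrt{T\log n}$ with respect to its estimates.

Replacing the estimates by the true payoff vectors adds at most $16H^2\zeta T$, plus a martingale with increments bounded by $4H$. There is one such martingale for each state and comparator action. By the Azuma-Hoeffding moment bound, their expected maximum is at most $4H\sqrt{2T\log(|S|n)}$.

The sum of the two regrets, divided by $T$, is the duality gap of the averages over $t=0,\dots,T-1$. Shifting to $t=1,\dots,T$ costs $\mathcal O(H/T)$. Let $\mathcal T$ be the minimax Bellman operator, and let $\mathcal T_x$ be the operator that maximizes against $x$. Then $\epsilon_1^k:=\|\mathcal T_{x^k}V_{k-1}-\mathcal TV_{k-1}\|_\infty$ satisfies
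$$\mathbb E\epsilon_1^k=\mathcal O\Big(H\sqrt{\log(|S|n)/T}+H^2\zeta\Big)\le\frac\epsilon{3H^2}.$$

**Stage 2.** A best response to $x^k$ and its occupancy measure are fixed before this stage. By (7), the regret bound and the bias bound, at every state
$$\mathbb E[\bar V_k(s)-V_k(s)]=\mathcal O\big(H^2\sqrt{(\log n)/T}+H^3\zeta\big).$$
These differences are nonnegative. Summing over states shows that $\epsilon_2^k:=\|\bar V_k-V_k\|_\infty$ has expectation at most $\epsilon/(3H^2)$.

**Error propagation.** We use a sup norm form of the argument of Perolat et al. (2015). For $k\ge2$, put $\epsilon'=\epsilon_1^k+\epsilon_2^{k-1}$. Monotonicity gives
$$\mathcal T_{x^k}\bar V_{k-1}\le\mathcal TV_{k-1}+\epsilon'\le\mathcal T\bar V_{k-1}+\epsilon'\le\bar V_{k-1}+\epsilon'.$$
Iterating $\mathcal T_{x^k}$ yields $\bar V_k\le\bar V_{k-1}+H\epsilon'$. Applying it once more gives $\bar V_k\le\mathcal T\bar V_{k-1}+H\epsilon'$. Since $\bar V_k\ge V^\star$,
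$$\|\bar V_k-V^\star\|_\infty\le\gamma\|\bar V_{k-1}-V^\star\|_\infty+H\epsilon'.$$
Hence $\mathbb E\,\mathrm{Gap}(x^K)\le2H\gamma^{K-1}+2\epsilon/3\le\epsilon$. $\square$

## D PROOF OF THEOREM 3.3

Constants in this appendix depend on $|S|$ and $\gamma$. Let $\zeta$ be a small constant times $\epsilon$. Put $\ell=\log(n/\zeta)$, $\eta=1/(2H)$ and $T=\lceil(\log n)/\zeta\rceil$. Start from uniform $y_0$. At iteration $t$, draw all samples from $\hat y_{t-1}$ and proceed as follows.

1. Let $\hat V$ be the average of $\lceil\ell/\zeta\rceil$ independent runs of unit-step TD(0), each starting from zero and using $\lceil H\ell/\underline\rho\rceil$ samples.
2. Draw $N=\lceil\ell/p\rceil$ further samples. Let $\hat\nu_t(s,b)$ be the sample mean of the targets $r+\gamma\hat V(s')$ of $(s,b)$, or zero if there are none.
3. Set $y_t\propto y_{t-1}e^{\eta\hat\nu_t}$.

Output a uniformly random one of $y_0,\dots,y_{T-1}$. The total number of samples is $\tilde{\mathcal O}(n/(\underline\rho\epsilon^2))$.

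**Critics.** As in Appendix C, $\hat V$ has bias at most $H\zeta/n$ relative to $V^{\hat y_{t-1}}$. Its mean squared error is $\mathcal O(\zeta/\ell)$. Since $\sigma^2\ge1/(\ell+2)$ and $ne^{-Np}\le\zeta$, the critics are $\epsilon$-accurate. The error $\xi_t=\hat\nu_t-Q^{y_{t-1}}$ has $\|\xi_t\|_\infty\le2H$ and conditional mean $\mathcal O(\zeta)$.

Put $v_t=\sum_{s,b}y_{t-1}(b|s)\xi_t(s,b)^2$. The number $X$ of visits to $(s,b)$ is binomial, with success probability at least $\underline\rho\,y_{t-1}(b|s)/2$. Therefore
$$\mathbb E_{t-1}\frac1{X+1}\le\frac2{N\underline\rho\,y_{t-1}(b|s)}.$$
Given $X$ and $\hat V$, the estimate has mean squared error at most $2H^2/(X+1)$ around $r+\gamma P\hat V$. Summing, and adding the error of $\hat V$, gives $\mathbb Ev_t=\mathcal O(n/(N\underline\rho)+\zeta)=\mathcal O(\zeta)$.

**Actor.** We follow the argument of Lan (2021), weighting the critic error by the current policy. At a state $s$, let
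$$\Psi_t(s)=\langle\hat\nu_t,y_t-y_{t-1}\rangle-\mathrm{KL}(y_t\|y_{t-1})/\eta.$$
This is nonnegative, because $y_t$ maximizes the expression and $y_{t-1}$ gives zero. The Gibbs variational inequality and $|\eta\xi_t|\le1$ give
$$\eta\langle\xi_t,y_t\rangle-\mathrm{KL}(y_t\|y_{t-1})\le\log\langle y_{t-1},e^{\eta\xi_t}\rangle\le\eta\langle\xi_t,y_{t-1}\rangle+\eta^2v_t.$$
Thus $\langle Q^{y_{t-1}},y_t-y_{t-1}\rangle\ge\Psi_t(s)-\eta v_t$ at every state. By (7) and $\Psi_t\ge0$,
$$\Psi_t(s)\le V^{y_t}(s)-V^{y_{t-1}}(s)+H\eta v_t.$$

For a fixed optimal policy $y^\star$, the softmax update satisfies
$$\langle\hat\nu_t,y^\star-y_{t-1}\rangle=\frac{\mathrm{KL}(y^\star\|y_{t-1})-\mathrm{KL}(y^\star\|y_t)}\eta+\Psi_t(s).$$
Sum over $t$, average over the occupancy of $y^\star$, and take expectations. The divergences and the values telescope. Because $y^\star$ is fixed, $\xi_t$ enters the left side only through its conditional mean. By (7), for every $s_0$,
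$$\frac1T\sum_{t=1}^T\mathbb E\big[V^\star(s_0)-V^{y_{t-1}}(s_0)\big]\le H\Big(\frac{\log n}{\eta T}+\frac{2H}T+H\eta\max_t\mathbb Ev_t+\mathcal O(\zeta)\Big)=\mathcal O(\zeta).$$
This is at most $\epsilon$ by the choice of $\zeta$. $\square$
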